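# Sharp decay rates for one-dimensional nonautonomous heat equations with switching point actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dirichlet heat equation on $(0,\pi)$, with a potential $a(t,x)$ bounded by $R>0$, is controlled by Dirac actuators at fixed points $x^1,\dots,x^M$. They are activated one at a time, along a schedule that does not depend on $a$. We ask how small the state can be made at a large time $T$, in the worst case over $a$. For $M\ge2$, almost every placement, $R$ below an explicit threshold, and cyclic switching with a sufficiently small dwell time $\tau$, the answer is $\exp(-\exp(\Gamma T/\tau))$, with $\Gamma$ asymptotically between two positive constants. As $R\to0$, both constants are equivalent to $\frac{\pi^4}{6MR}\sum_j\frac1{x^j(\pi-x^j)}$. If the switching may accelerate, then for every placement the best worst-case decay is triply exponential below the threshold, and at most exponential above it.

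## 1. Introduction

We study how fast a fixed finite family of Dirac actuators, used one at a time, can drive a nonautonomous heat equation towards zero. The system is
$$y_t-y_{xx}+a(t,x)y=u(t)\delta_{c(t)},\qquad y(t,0)=y(t,\pi)=0,\qquad y(0)=y_0\in H:=L^2(\Omega),\tag{1.1}$$
with $\Omega=(0,\pi)$ and a real measurable potential $|a|\le R$. The *path* $c$ takes values in $\mathbf x=\{x^1<\dots<x^M\}\subset\Omega$ and is piecewise constant, with finitely many switches in bounded time. Its *dwell time* is the infimum of the lengths of its intervals of constancy. The *cyclic path* $c_\tau$ visits $x^1,\dots,x^M,x^1,\dots$ and stays at each point for a time $\tau$.

Azmi, Kunisch, and Rodrigues [2] proved, in dimensions up to three and with convection, that any exponential rate can be reached if $\mathbf x$ is chosen according to that rate. Their control runs repeatedly through the actuators with a positive dwell time. We keep both the actuators and the schedule fixed. What is then the best decay, and how much does each switch contribute to it? The quantity of interest is
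$$\mathcal E_{R,c}(T):=\sup_{|a|\le R}\ \sup_{|y_0|_H=1}\ \inf_{u\in L^2(0,T)}|y(T)|_H .$$
The magnitude $u$ may depend on $a$ and $y_0$. In contrast to [2], the switching times may not.

### 1.1. Main results

Put $x^0=0$, $x^{M+1}=\pi$, $\theta_j=x^j/\pi$, and $\ell_i=\theta_{i+1}-\theta_i$. The Dirichlet spectrum of $\Omega_i=(x^i,x^{i+1})$ is $\Sigma_i=\{(n/\ell_i)^2\mid n\ge1\}$. The threshold is
$$\rho(\mathbf x):=\inf_{\lambda\in\mathbb R}\ \max_{0\le i\le M}\operatorname{dist}(\lambda,\Sigma_i).$$

**Theorem 1.1.** *Let $M\ge2$. For almost every $\mathbf x$ we have $\rho(\mathbf x)>0$, and for each $R\in(0,\rho(\mathbf x))$ there are $\tau_0>0$ and $0<\Gamma^-(R)\le\Gamma^+(R)<\infty$ with the following properties.*

(a) *If $0<\tau\le\tau_0$, then*
$$\Gamma^-(R)\le\liminf_{T\to\infty}\frac\tau T\log\log\frac1{\mathcal E_{R,c_\tau}(T)}\le\limsup_{T\to\infty}\frac\tau T\log\log\frac1{\mathcal E_{R,c_\tau}(T)}\le\Gamma^+(R).$$

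(b) $\displaystyle\lim_{R\to0}R\,\Gamma^\pm(R)=\frac{\pi^4}{6M}\sum_{j=1}^M\frac1{x^j(\pi-x^j)}$.

(c) *For every path $c$ with positive dwell time there is $C$ such that $\mathcal E_{R,c}(T)\ge\exp(-e^{CT})$ for large $T$.*

Thus, on average, each switch multiplies $\log(1/\mathcal E)$ by a factor between $e^{\Gamma^-}$ and $e^{\Gamma^+}$. The second theorem shows where this gain saturates, and that $\rho$ is the exact threshold.

**Theorem 1.2.** *Let $M\ge1$ and let $\mathbf x$ be arbitrary.*

(a) *If $0<R<\rho(\mathbf x)$, there are a path $c$ and $C,\gamma>0$ such that, for all $|a|\le R$ and $y_0\in H$, some $u$ with $|u|_{L^2(\mathbb R_+)}\le C|y_0|_H$ gives*
$$|y(t)|_H\le C\exp(-\exp\exp(\gamma t))\,|y_0|_H,\qquad t\ge0.$$

(b) *For every $R>0$ there are $|a|\le R$, $y_0$, and $C$ such that every control gives $|y(t)|_H\ge\exp(-\exp\exp(Ct))$ for $t\ge1$.*

(c) *If $R>\rho(\mathbf x)$, there are $|a|\le R$, $y_0$, and $\lambda$ such that every control gives $|y(t)|_H\ge e^{-\lambda t}$ for $t\ge0$.*

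*In* (b) *and* (c) *all actuators may act simultaneously.*

**Remark 1.3.** Two actuators in any prescribed subinterval can achieve $\rho(\mathbf x)>R$ (Lemma 5.2). In Theorem 1.1(a), for each $\Gamma<\Gamma^-/4$, a single control $u\in L^2(\mathbb R_+)$ gives $|y(t)|_H\le C\exp(-e^{\Gamma t/\tau})|y_0|_H$ for all $t$ (Corollary 3.6). The potentials behind the lower bounds in Theorems 1.1 and 1.2(b) lie in the class $L^\infty(\mathbb R_+,C^1(\overline\Omega))$ of [2]. These bounds also hold when $y(t)$ is measured in the weaker norm of $V'=H^{-1}(\Omega)$ used there.

### 1.2. Approach

By duality, the problem concerns adjoint states that vanish, or nearly vanish, at the active actuator. We show that the frequency of such a state must keep moving. It crosses the range $[K,2K]$ in a time $O(1/\log K)$, unless it rests at a mode that resonates with the active point. For almost every placement, a switch ends the rest. The decay is therefore governed by the spacing of successive resonances, which we compute from continued fractions. Conversely, we construct a potential whose adjoint state rests at one resonance after another and passes each switch in the form of Gaussian wave packets.

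### 1.3. Related literature

Nonautonomous stabilization by Dirac actuators goes back to Kunisch, Rodrigues, and Walter [9]. There and in [2] the decay is exponential and the actuators depend on the rate.

For the free heat equation, Dolecki [4] related null controllability from a point to Diophantine approximation, and Zuazua [14] treated switching between two points. Chaves-Silva, Ervedoza, and Souza [3] extended switching control to analytic semigroups. These arguments use Fourier series or time analyticity, which are unavailable for (1.1). That two close points can suffice in one dimension is known for determining nodes [7].

For bounded space-time potentials, X. Zhu [13] recently proved null controllability in one dimension from every set of positive measure; see also [11]. Theorem 1.2(b) shows that this does not extend to finitely many points. I am not aware of earlier sharp decay rates for (1.1), or of results that measure the decay by the number of switches.

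The Dirichlet quotient and the convex time weights used below come from the theory of backward uniqueness; see Agmon and Nirenberg [1]. Building a potential by handing a solution from one frequency to the next is an idea of Meshkov; see [8] and the references there.

### 1.4. Notation

Let $V=H^1_0(\Omega)$ with $|v|_V=|v_x|_H$. Let $A=-\partial_x^2$ with Dirichlet conditions, and $e_n=\sqrt{2/\pi}\sin nx$. The distance from $s\in\mathbb R$ to $\mathbb Z$ is $\|s\|$, and $[s]$ is a nearest integer. The length of an interval $J$ is $|J|$. Constants $C$ may change from line to line.

### 1.5. Contents

Section 2 states the arithmetic assumptions. Section 3 constructs the controls, and Section 4 the worst-case potentials. Section 5 verifies the assumptions and proves the theorems. Section 6 lists open questions.

## 2. Assumptions

Set $d_m(\mathbf x)=\max_j\|m\theta_j\|$. To a large integer $m$ we attach the numbers
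$$\mu_i=\frac{[m\theta_{i+1}]-[m\theta_i]}{\ell_i},\qquad\text{which satisfy}\qquad\mu_i^2\in\Sigma_i,\quad|\mu_i-m|\le Cd_m(\mathbf x).\tag{2.1}$$
These objects, like $\rho$, can be formed for any nonempty $\mathbf x'\subset\mathbf x$. For $\mathbf x'=\{x^j\}$ we get
$$|\mu_0-\mu_1|=\frac{\|m\theta_j\|}{\theta_j(1-\theta_j)}.\tag{2.2}$$
Accordingly, the *resonances* of $x^j$ at level $r>0$ are
$$\mathcal R_j(r):=\{m\ge1\mid m\|m\theta_j\|\le r\,\theta_j(1-\theta_j)\}.$$
An *$r$-chain* is a sequence $n_1<n_2<\cdots$ with $n_i\in\mathcal R_j(r)$ whenever $i\equiv j\pmod M$. Its successive groups of $M$ terms are its *cycles*.

**Assumption 2.1.** $0<R<\rho(\mathbf x)$.

**Assumption 2.2.** We have $M\ge2$ and $\inf_{n,j}n^2\|n\theta_j\|>0$. Moreover, for every $r>0$ there are $L^\pm(r)\in(0,\infty)$ such that:

(a) the sets $\mathcal R_j(r)$ have finite pairwise intersections;

(b) the longest $r$-chain in $[1,K]$ has at most $(1+o(1))\log K/L^-(r)$ terms as $K\to\infty$;

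(c) some infinite $r$-chain satisfies $n_{i+1}\ge20n_i$ and $\limsup_i\frac1i\log n_i\le L^+(r)$.

**Lemma 2.3.** *We have $\rho(\mathbf x)>0$ if and only if $\inf_m md_m(\mathbf x)>0$. Under Assumption 2.2, $md_m(\mathbf x)\to\infty$ and $\rho(\mathbf x)>0$.*

*Proof.* By (2.1), $\rho\le Cmd_m$ for large $m$. If $d_m=0$ for some $m$, the same holds for all its multiples. This proves necessity.

Conversely, let $|(n_i/\ell_i)^2-\lambda|\le r$ for all $i$. The integer $m=\sum n_i$ is a convex combination of the $n_i/\ell_i$, so $|(n_i/\ell_i)^2-m^2|\le2r$. Hence $|n_i-m\ell_i|\le2r\ell_i/m$, and summing gives $md_m\le2r$.

The last assertion follows from (a) and the irrationality of the $\theta_j$. ∎

## 3. Stabilizability with a switching control

Let Assumption 2.1 hold. After time reversal, the adjoint equation is
$$\dot p+Ap+ap=0\ \text{ on }(0,T),\qquad0\ne p(0)\in V,\qquad|a|\le R.\tag{3.1}$$
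The point $x^j$ is *observed* on a set $E_j\subset(0,T)$. We consider two regimes:

- **(S)** $E_j=(0,T)$ for all $j$.
- **(C)** $E_j=\{t\mid c_\tau(T-t)=x^j\}$ with $\tau\le1$. The intervals making up the $E_j$ are called *slots*.

In Sections 3.1 and 3.2 we suppose that, for some $\varepsilon\le1$,
$$\sum_j\int_{E_j}p(t,x^j)^2\,dt\le\varepsilon^2e^{-2RT}|p(T)|_H^2.\tag{3.2}$$
There the constants, and the meaning of "large $m$", do not depend on $a,p,T,\tau,\varepsilon$.

### 3.1. Auxiliary results

By backward uniqueness $p(t)\ne0$. Put $z=p/|p|_H$, and call $k=|z|_V$ the *frequency*. With $g=-az+(az,z)_Hz$,
$$\dot z=-(A-k^2)z+g,\qquad|g|_H\le R,\qquad\Big|\tfrac d{dt}\log|p|_H+k^2\Big|\le R.\tag{3.3}$$
Consequently (3.2) gives
$$\sum_j\int_{E_j\cap(0,t)}z(s,x^j)^2\,ds\le\varepsilon^2\exp\Big(-2\int_t^Tk^2\Big).\tag{3.4}$$
The right side is at most $e^{-m/2}$ if $k\ge m/2$ on $[t,t+1/m]$.

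Let $\sigma=|(A-k^2)z|_H$, so that $\sigma\ge\min_n|n^2-k^2|$. By (3.3), $\frac d{dt}k^2\le-2\sigma(\sigma-R)$. Hence, for integers $m\ge R$, the frequency cannot cross $m+\frac12$ upwards. For $m\ge R+1$ the *cells*
$$J_m=\{t\mid m-\tfrac12<k(t)\le m+\tfrac12\}$$
are therefore intervals, visited in decreasing order of $m$.

**Lemma 3.1.** *For each integer $m_0\ge R$ there are $T_0,\varepsilon,\tau_0>0$ such that the interval $\{k\le m_0+\frac12\}$ has length at most $T_0$, both in regime* (S) *and in regime* (C) *with $\tau\le\tau_0$.*

*Proof.* Suppose not. After time shifts we obtain solutions $p_\nu$ on $(0,\nu)$ with $|p_\nu(0)|_H=1$ and $k\le m_0+\frac12$, for which $\varepsilon\to0$ and, in regime (C), $\tau\to0$. They are locally bounded in $L^\infty(V)\cap H^1(H)$. Along a subsequence they converge locally uniformly on $[0,\infty)\times\overline\Omega$, and the potentials converge weakly-$*$. The limit $p$ solves (3.1) on $\mathbb R_+$, with $e^{-Ct}\le|p(t)|_H\le e^{Rt}$. The indicator functions of the $E_j$ converge weakly-$*$ to a positive constant, so (3.4) gives $p(\cdot,x^j)=0$ for all $j$.

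Let $\lambda=\sup\{s\mid e^{st}p\in L^2(\mathbb R_+\times\Omega)\}$, which is finite. Choose $i$ with $\operatorname{dist}(\lambda,\Sigma_i)\ge\rho$. Put $\delta=(\rho-R)/2$ and $\phi_N=(\lambda-\delta)t+2\delta\min(t,N)$. Let $\chi$ be smooth, equal to $0$ for $t\le0$ and to $1$ for $t\ge1$. Then $v=\chi e^{\phi_N}p$ belongs to $L^2(\mathbb R\times\Omega_i)$, vanishes on $\partial\Omega_i$, and solves
$$v_t-v_{xx}-\lambda v=(\dot\phi_N-\lambda-a)v+\dot\chi e^{\phi_N}p.$$
Expanding in the eigenfunctions of $\Omega_i$ and taking Fourier transforms in time, we find $\rho|v|_{L^2}\le(\delta+R)|v|_{L^2}+C$, uniformly in $N$. Thus $e^{(\lambda+\delta)t}p\in L^2(\mathbb R_+\times\Omega_i)$.

The observability inequality for bounded potentials [5] states that $|p(t+1)|_H^2\le C\int_t^{t+1}\!\int_{\Omega_i}p^2$. It yields $e^{(\lambda+\delta)t}p\in L^2(\mathbb R_+\times\Omega)$, which contradicts the definition of $\lambda$. ∎

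We shall twice use the following estimate. Suppose that $\dot r_n+\alpha_nr_n=f_n$ on an interval, where $\alpha_n(t)/(n-m)\ge m/2$ for $n\ne m$, and $\sum f_n^2\le F^2$. Let $r_n$ vanish at the left endpoint if $n>m$, and at the right endpoint if $n<m$. Duhamel's formula and the Cauchy–Schwarz inequality give
$$\sum_{n\ne m}|r_n(t)|\le2F\int_0^\infty\Big(\sum_{i\ge1}e^{-ims}\Big)^{1/2}ds=\frac{2\pi F}m.\tag{3.5}$$

### 3.2. Time spent at high frequencies

**Lemma 3.2.** *Let $R'>R$, let $m$ be large, and let $J\subset J_m$ be an interval with $|J|\ge5\log m/m$. Let $J'$ be obtained from $J$ by removing a length $2\log m/m$ at each end. Then, with a fixed sign,*
$$\sup_{J'\times\Omega}|z\mp e_m|\le C/m.\tag{3.6}$$
*If all points of $\mathbf x'\subset\mathbf x$ are observed throughout $J$, then $\rho(\mathbf x')\le R'$. If moreover $\mathbf x'=\{x^j\}$, then $m\in\mathcal R_j(R')$.*

*Proof.* Apply (3.5) to the equations for $z_n=(z,e_n)_H$, with $\alpha_n=n^2-k^2$. On $J'$ the endpoint data contribute at most $2\sum_{i\ge1}m^{-i}$. So $\sum_{n\ne m}|z_n|\le C/m$ on $J'$. Together with $|z|_H=1$ this gives (3.6). We may assume that $z$ is close to $+e_m$.

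By (3.4) and (3.6), $d_m(\mathbf x')\le C/m$. Form $\Omega_i,\ell_i,\mu_i$ for $\mathbf x'$. With the appropriate sign, $\psi_i=\pm\sqrt{2/\pi}\sin\mu_i(x-x^i)$ is a Dirichlet eigenfunction of $\Omega_i$ that differs from $e_m$ there by $O(1/m)$. Hence, on $J'$,
$$\beta_i:=\int_{\Omega_i}p\psi_i=|p|_H\big(\ell_i+O(1/m)\big),\qquad\dot\beta_i=-\mu_i^2\beta_i-\int_{\Omega_i}ap\psi_i-\big(p\psi_i'\big)\Big|_{x^i}^{x^{i+1}}.$$
It follows that
$$\Big|\tfrac d{dt}\log\beta_i+\mu_i^2\Big|\le R+\frac Cm+Cm\sum_{x^j\in\mathbf x'}|z(t,x^j)|.$$
On the other hand, $\log(\beta_i/\beta_{i'})$ varies by $O(1/m)$ on $J'$. Averaging over $J'$ and using (3.4), we obtain $|\mu_i^2-\mu_{i'}^2|\le2R+C/\log m$ for all $i,i'$. Both conclusions now follow from (2.1) and (2.2). ∎

Summed over $K\le m<2K$, the bound $5\log m/m$ gives only a time $O(\log K)$. The next lemma improves this to $O(1/\log K)$.

**Lemma 3.3.** *There is an absolute constant $\kappa\in(0,1)$ such that the following holds for large $m$, with $w=\frac\kappa{12}\log m$. Suppose that $|k-m|\le w$ on an interval of length $3/m$, throughout which all points of $\mathbf x'$ are observed. Then $d_n(\mathbf x')\le m^{-\kappa/2}$ for some $n$ with $|n-m|\le\log m$.*

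*Proof.* Write the interval as $[t_0-1/m,t_0+2/m]$, and put $Z(t)=e^{m^2(t-t_0)}p(t)/|p(t_0)|_H$. By (3.3), $|Z|_H\le e^{3w}$ for $|t-t_0|\le1/m$. On this interval, integrate the equation for $Z_n=(Z,e_n)_H$ from the left endpoint if $n>m$, and from the right endpoint if $n\le m$. By (3.5), and a direct estimate for $n=m$,
$$Z_n(t)=b_ne^{-(n^2-m^2)(t-t_0)}+r_n(t),\qquad|b_n|\le e^{3w-|n^2-m^2|/m},\qquad\sum_n|r_n|\le\frac{Ce^{3w}}m.$$
We have $|Z(t_0)|_H=1$ and $\sum_{|n-m|>4w}|b_n|\le Ce^{-w}$. Hence some $n_*$ with $|n_*-m|\le4w$ satisfies $|b_{n_*}|\ge1/(18w)$.

For $|t-t_0|\le1/(8m)$, replacing $n^2-m^2$ by $2m(n-m)$ in the exponent changes the $n$-th term by at most $e^{3w-3|n-m|/4}(n-m)^2/m$. Therefore
$$Z(t,x^j)=F_j\big(2m(t-t_0)\big)+O(e^{3w}/m),\qquad F_j(s):=\sum_nb_ne_n(x^j)e^{-(n-m)s}.$$
The function $F_j$ is holomorphic, and $|F_j|+|F_j'|\le Ce^{3w}$ for $|\operatorname{Re}s|\le\frac12$. For $x^j\in\mathbf x'$, (3.4) gives $|F_j|_{L^2(-1/4,1/4)}\le Ce^{3w}/m$. By interpolation, $|F_j|\le Ce^{3w}m^{-1/2}$ on $[-\frac14,\frac14]$.

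Apply the two-constants theorem in the strip slit along this segment. It gives $|F_j|\le Ce^{3w}m^{-\kappa}$ on $[-\pi\mathrm i,\pi\mathrm i]$, with an absolute $\kappa\in(0,1)$. The numbers $b_ne_n(x^j)$ are the Fourier coefficients of $F_j$ there. Thus $|\sin n_*x^j|\le Cwm^{-3\kappa/4}$, which proves the lemma. ∎

**Corollary 3.4.** *Let $\inf_nn^2d_n(\mathbf x')>0$, and let all points of $\mathbf x'$ be observed throughout an interval $J$. Let $l$ be large and put $B_l=\bigcup_{2^l\le m<2^{l+1}}J_m$. If $|J\cap J_m|\le5\log m/m$ for all these $m$, then $|J\cap B_l|\le C/l$.*

*Proof.* Let $K=2^l$. Since $d_{|n-n'|}\le d_n+d_{n'}$, the integers $n$ with $d_n(\mathbf x')\le K^{-\kappa/2}$ are at least $K^{\kappa/4}/C$ apart. So at most $CK^{1-\kappa/4}\log K$ indices $m\in[K,2K)$ lie within $\log m$ of such an integer. The cells of these *exceptional* indices contribute at most $CK^{-\kappa/4}\log^2K$.

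Split $[K,2K)$ into $O(K/\log K)$ groups of at most $\frac\kappa{12}\log K$ consecutive indices. By Lemma 3.3, a group containing a nonexceptional index contributes at most $3/K$. ∎

### 3.3. Norm squeezing

**Theorem 3.5.** *In each of the following cases, for all large $T$ and all $|a|\le R$ and $y_0\in H$, system (1.1) with $c=c_\tau$ admits a control such that*
$$|u|_{L^2(0,T)}\le Ce^{RT}|y_0|_H,\qquad|y(T)|_H\le e^{-\Psi(T)}|y_0|_H.$$

(a) *$\Psi(T)=\exp\exp(\gamma T)$ for some $\gamma>0$, and $\tau=\tau(T)$ is small enough.*

(b) *Assumption 2.2 holds, $\tau\le\tau_0(\mathbf x,R)$ is fixed, and $\Psi(T)=e^{2LT/\tau}$, where $0<L<L^-(R')$ for some $R'>R$.*

*Proof.* We first show that (3.2), with a suitable $\varepsilon$, forces a high frequency on $[0,1]$.

*Regime* (S). Take $R'\in(R,\rho)$. By Lemma 3.2, $|J_m|\le5\log m/m$ for all large $m$. Lemma 2.3 allows us to apply Corollary 3.4 with $\mathbf x'=\mathbf x$. Lemma 3.1 covers the remaining frequencies and fixes $\varepsilon$. Summing over $l$, we obtain $T\le C\log\log(k(1)+16)$.

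*Regime* (C), *under Assumption 2.2.* If $|J_m|>M+2$, every point is observed for a time at least $1/M$ while (3.6) holds. Then (3.4) gives $md_m(\mathbf x)\le C$. By Lemma 2.3 there is thus an $m_0$, independent of $\tau$, such that $|J_m|\le M+2$ for $m>m_0$. Lemma 3.1 now fixes $\varepsilon$ and $\tau_0$.

Fix $\tau\le\tau_0$. Choose $m_1=2^{l_1}\ge16$ so large that, from $m_1$ on, the sets $\mathcal R_j(R')$ are disjoint, Lemma 3.2 and Corollary 3.4 apply, and the bound $C/l$ is smaller than $\tau$. The time spent at frequencies below $m_1$ is at most a constant $C_\tau$. Put $K=k(1)+m_1$.

Consider the complete slots in $(1,T)$. Call a slot with observed point $x^j$ *resonant* if it meets a cell $J_m$ with $m\ge m_1$ and $m\in\mathcal R_j(R')$. By Lemma 3.2 and Corollary 3.4, a nonresonant slot spends a time at most $C/l<\tau$ in $B_l$, for $l\ge l_1$. It is therefore not contained in the interval $B_l$, so at most two nonresonant slots overlap $B_l$. Hence there are at most $C_\tau\log\log K$ nonresonant slots.

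Read the slots backwards in time, and discard every cycle that is incomplete or contains a nonresonant slot. Choosing one resonance from each remaining slot produces an $R'$-chain in $[1,K]$. It is strictly increasing because the sets $\mathcal R_j(R')$ are disjoint from $m_1$ on. By Assumption 2.2(b),
$$T/\tau\le(1+o(1))\log K/L^-(R')+C_\tau\log\log K.$$

*Observability.* In both regimes $k\ge k(1)-1$ on $[0,1]$ for large $T$. So (3.3) and the bounds on $k(1)$ give $|p(T)|_H\le\frac12e^{-\Psi(T)}|p(0)|_H$. This was derived under (3.2). Hence every solution satisfies
$$|p(T)|_H\le\frac{e^{RT}}\varepsilon\Big(\sum_j\int_{E_j}p(t,x^j)^2dt\Big)^{1/2}+\tfrac12e^{-\Psi(T)}|p(0)|_H,$$
and this extends to $p(0)\in H$ by density.

In case (a) we must still pass from (S) to (C). Fix $T$. By the Aubin–Lions lemma, the functions $p(\cdot,x^j)^2$ with $|p(0)|_H\le1$ and $|a|\le R$ form a relatively compact subset of $L^1(0,T)$. Their integrals over the cyclic sets $E_j$ therefore converge uniformly, as $\tau\to0$, to $1/M$ times their integrals over $(0,T)$. So in both cases
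$$|p(T)|_H\le Ce^{RT}\big|p(T-\cdot,c_\tau(\cdot))\big|_{L^2(0,T)}+e^{-\Psi(T)}|p(0)|_H.\tag{3.7}$$

*Duality.* Take the potential $a(T-t,x)$ in (3.1). By (3.7) and the Hahn–Banach theorem, there are $u$ and $\bar y$, obeying the two asserted bounds, such that
$$(y_0,p(T))_H+\int_0^Tu(t)\,p(T-t,c_\tau(t))\,dt=(\bar y,p(0))_H\qquad\text{for all }p(0)\in H.$$
The left side equals $(y(T),p(0))_H$, so $y(T)=\bar y$. ∎

**Corollary 3.6.** *In both cases there are a path, independent of $(a,y_0)$, and a control with $|u|_{L^2(\mathbb R_+)}\le C|y_0|_H$, such that $|y(t)|_H\le Ce^{Ct-\Psi(t/4)}|y_0|_H$ for all $t\ge0$. In case* (b) *the path is $c_\tau$.*

*Proof.* Apply Theorem 3.5 on consecutive intervals of lengths $2^iT_1$, $i\ge0$. Here $T_1$ is large and, in case (b), a multiple of $M\tau$. If $t$ lies beyond the first interval, the preceding interval has length at least $t/4$. By the energy estimate, the norm grows within the current interval by a factor at most $Ce^{Ct}$. The norms of the controls are summable. ∎

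## 4. Worst-case potentials

We now construct adjoint states that the active actuator cannot see.

**Theorem 4.1.** *Let $0<r<R$. In each of the following cases there are $a\in L^\infty(\mathbb R_+,C^1(\overline\Omega))$ with $|a|\le R$, and a strong solution of $q_t+q_{xx}=aq$ on $[0,\infty)\times\Omega$ with Dirichlet conditions and $q(0)\ne0$, having the stated properties.*

(a) *For arbitrary $\mathbf x$: $q(t,x^j)=0$ for all $t$ and $j$, and $|q(t)|_V\le\exp\exp\exp(Ct)$ for $t\ge1$.*

(b) *Under Assumption 2.2, for a path $c$ with positive dwell time: $q(t,c(t))=0$ for all $t$, and $|q(t)|_V\le\exp(e^{Ct})$ for large $t$. If $c=c_\tau$ with $\tau\le1$, this holds for every $C>2L^+(r)/\tau$.*

The proof occupies the rest of this section.

### 4.1. Packets and stalls

Choose $\varrho_0>0$ so small that the intervals $U_j=[x^j-\varrho_0,x^j+\varrho_0]\subset\Omega$ are disjoint and that there are smooth functions $\omega_j$ with these properties: $\omega_j$ vanishes on every $U_i$, has mean $1$ on $(0,x^j)$ and mean $-1$ on $(x^j,\pi)$, and satisfies $r\max|\omega_j|<R$.

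We shall choose first $N$ large, then $\eta$ small, and then $l_0$ large. Once $l_0$ is large, the constants $C$ in (4.1)–(4.4) and in the factors $e^{Cl}$ below are independent of these three parameters. Put $\sigma_l=\eta/l$. We divide $[0,\infty)$ into blocks $I_l=[t_l,t_{l+1}]$, $l\ge l_0$. Each block has a frequency $k_l$ and is either a *packet*, of length $\sigma_l$, or a *stall*.

In case (a), all blocks are packets and $k_l=4^l$. They cover $[0,\infty)$ because $t_l\ge\eta\log(l/l_0)$.

In case (b), cut time into slots on which $c$ is constant, with lengths bounded below and at most $1$. For $c_\tau$ use the slots of length $\tau$. Let $l_0$ be odd. The odd blocks are packets: the first starts at $0$, and the others are centered at the successive ends of the slots. The even blocks are stalls, one inside each slot.

A stall $l=2i$ *belongs to* the point $x^j$ active in its slot. It receives a number $\nu_i\in\mathcal R_j(r)$ from the chain in Assumption 2.2(c). For a general path, $\nu_i$ is the appropriate term of the $i$-th cycle. For $c_\tau$ we take $l_0\equiv1\pmod{2M}$ and $\nu_i=n_i$. Let $\mu_0,\mu_1$ be the numbers (2.1) for $\{x^j\}$ and $m=\nu_i$, and put $k_l=(\mu_0+\mu_1)/2=\nu_i+O(1/\nu_i)$. For packets put $k_l=k_{l+1}/4$.

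In all cases
$$4k_l\le k_{l+1},\qquad2^l\le k_l\le e^{Cl},\qquad\sigma_l\le|I_l|\le1.\tag{4.1}$$
Let $\hat I_l$ be $I_l$ enlarged by $\sigma_l/4$ on both sides. On $\hat I_l$ we define an amplitude $G_l$ and a function $v_l$. The amplitudes are normalized by $G_{l_0}(0)=1$ and $G_l(t_l)=G_{l-1}(t_l)$.

*Packets.* Let $\vartheta=1-(t-t_l)/(4\sigma_l)\in[\frac{11}{16},\frac{17}{16}]$ and
$$G_l(t)=G_l(t_l)\vartheta^{-1/2}e^{k_l^2(t-t_l)/\vartheta},\qquad P(t,x)=G_l(t)\,e^{-x^2/(16\sigma_l\vartheta)}\sin(k_lx/\vartheta).$$
Then $P_t+P_{xx}=0$, because $P$ is a multiple of $\int_{\mathbb R}e^{-4\sigma_l(\xi-k_l)^2+\xi^2(t-t_l)}\sin(\xi x)\,d\xi$. Let $\chi$ be an even smooth cutoff, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Set
$$v_l=\sum_j\chi\big(2(x-x^j)/\varrho_0\big)P(t,x-x^j).$$

*Stalls.* Let $\Phi(0)=0$ and $\Phi'=k_l+\frac12(\mu_0-\mu_1)\omega_j$. Then $\Phi(x^j)$ and $\Phi(\pi)$ lie in $\pi\mathbb Z$. So $\phi=\pm(\Phi'/k_l)^{-1/2}\sin\Phi$ vanishes on $\partial\Omega$ and, with the right sign, equals $\sin k_l(x-x^j)$ on $U_j$. It solves $-\phi''+a_l\phi=k_l^2\phi$, where
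$$a_l=k_l^2-\Phi'^2+\Phi'^{1/2}(\Phi'^{-1/2})''=-k_l(\mu_0-\mu_1)\omega_j+O(k_l^{-2})\quad\text{in }C^1(\overline\Omega).$$
The function $a_l$ vanishes on every $U_i$, and $|a_l|\le R$ by (2.2). Set $G_l(t)=G_l(t_l)e^{k_l^2(t-t_l)}$ and $v_l=G_l\phi$.

*Assembly.* Let $a^0=a_l$ on $\hat I_l$ for stalls $l$, and $a^0=0$ at other times. Only consecutive enlarged blocks overlap, no two stalls are consecutive, and the packets are supported where $a^0=0$. Let $G=G_l$ on $I_l$. Always $k_l^2/2\le\frac d{dt}\log G_l\le3k_l^2$. So by (4.1), $\log G$ is convex, its slope jumps by at least $k_l^2/4$ at $t_l$, and for $t\ge0$ in $\hat I_l$,
$$G_l(t)\le G(t)\exp\big(-\tfrac14k_l^2\operatorname{dist}(t,I_l)\big).$$

Let $\chi_l(t)$ be standard cutoffs, supported in $\hat I_l$ and equal to $1$ within $\sigma_l/8$ of $I_l$. Put
$$v=\sum_l\chi_lv_l,\qquad f=v_t+v_{xx}-a^0v.$$
On $I_l$ the derivatives of $v$ up to order $10$ are bounded by $e^{Cl}G$. The error $f$ comes only from the cutoffs. For $\eta$ small and $l_0$ large, its derivatives up to order $10$ are bounded on $I_l$ by
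$$e^{Cl}\Big(e^{-\varrho_0^2(l-1)/(68\eta)}+e^{-4^{l-1}\sigma_{l+1}/32}\Big)G\le e^{-Nl}G.\tag{4.2}$$

### 4.2. Correction to an exact solution

Let $\lambda(t)$ be affine on each block, with $\lambda(t_l)=l$. On $I_l$ put
$$h=\log G-\tfrac N2\lambda+\tfrac12(1+R)^2(t-t_l)(t-t_{l+1}).$$
The slope jumps of $\log G$ dominate those of the other two terms, so $\ddot h\ge(1+R)^2$ as a measure. For $\varphi\in C_c^1(\mathbb R_+,\mathrm D(A))$ and $\psi=e^h\varphi$, integration by parts gives
$$|e^h(\dot\varphi+A\varphi)|_{L^2}^2=|\dot\psi|_{L^2}^2+|(A-\dot h)\psi|_{L^2}^2+\int|\psi|_H^2\,d\dot h\ge(1+R)^2|\psi|_{L^2}^2.$$
Hence $|e^h\varphi|_{L^2}\le|e^h(\dot\varphi+A\varphi+a^0\varphi)|_{L^2}$.

By (4.2), $|e^{-h}f|_{L^2}\le C$. Duality now yields a weak Dirichlet solution $Y$ of $Y_t+Y_{xx}-a^0Y=-f$ with $|e^{-h}Y|_{L^2}\le C$. In particular,
$$|Y/G|_{L^2(I_l\times\Omega)}\le Ce^{-Nl/2}.\tag{4.3}$$
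The equation is smoothing backwards in time. So $w=v+Y$ is a strong solution of $w_t+w_{xx}=a^0w$ on $[0,\infty)$.

Call a quantity *negligible* if it is bounded on $I_l$ by $e^{(C-N/2)l}$. In $\mathbb R_+\times U_j$ we have $Y_t+Y_{xx}=-f$. Apply interior estimates on the cylinders $[t,t+k_{l+1}^{-2}]\times[x-k_{l+1}^{-1},x+k_{l+1}^{-1}]$, on which $G$ varies by a bounded factor. With (4.1)–(4.3) they show that
$$\partial^\alpha Y/G\ \text{ is negligible for }|\alpha|\le4\text{ and }|x-x^j|\le\varrho_0/2.\tag{4.4}$$

### 4.3. Moving the zeros onto the actuators

Fix $j$. Consider times outside the $\hat I_l$ of the stalls that belong to other points. At such times $v$ is odd about $x^j$ on $U_j$. Also $v_x(t,x^j)\ge G(t)$, since all blocks have positive slope there.

Let $\varrho(t)=e^{-C_1\lambda(t)}$, with $C_1$ so large that $v_x\ge3G/4$ for $|x-x^j|\le3\varrho$. The constant $C_1$ is fixed before $N$. For large $N$, (4.4) gives $w_x\ge G/2$ there, and $w(t,\cdot)$ has exactly one zero $x^j+\zeta(t)$ in this range, with $\zeta$ negligible. Differentiate $w(t,x^j+\zeta)=0$ twice and use $v_t(t,x^j)=v_{tt}(t,x^j)=0$. This shows that $\dot\zeta$ and $\ddot\zeta$ are negligible too.

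Let $\beta_j(t)$ be a standard cutoff that vanishes near $\hat I_l$ for each stall $l$ belonging to another point, and equals $1$ at distance more than $\sigma_l/3$ from these $I_l$. Then $\beta_j(t)=1$ whenever $c(t)=x^j$. In case (a), $\beta_j\equiv1$. With $s=\beta_j\zeta$, put
$$w_j(t,x)=w(t,x+s)\,e^{-\dot s(x-x^j)/2}.$$
Near $x^j$, direct computation gives $\partial_tw_j+\partial_x^2w_j=\big(\frac14\dot s^2-\frac12\ddot s\,(x-x^j)\big)w_j$. Define
$$q=w+\sum_j\chi\big((x-x^j)/\varrho(t)\big)(w_j-w).$$
Then $q(t,x^j)=0$ whenever $\beta_j(t)=1$.

For $t\in\operatorname{supp}\beta_j$ we define the potential near $x^j$ as follows.

- For $|x-x^j|\le\varrho$, let $a=\frac14\dot s^2-\frac12\ddot s\,(x-x^j)$.
- For $\varrho\le|x-x^j|\le3\varrho$, let $a=(q_t+q_{xx})/q$. Here $|q|\ge G\varrho/4$. By the mean value theorem, $(q_t+q_{xx})/G$ and its $x$-derivative are negligible.

Elsewhere let $a=a^0$. These definitions fit together smoothly in $x$, and $q_t+q_{xx}=aq$. The modifications take place where $a^0=0$, and they are negligible in $C^1$. For large $N$ we thus have $|a|\le R$ and $a\in L^\infty(\mathbb R_+,C^1(\overline\Omega))$. The lower bound for $|q|$ shows that $q(0)\ne0$.

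Finally, $\log G\le4k_l^2$ on $I_l$. For $t\in I_l$, the smoothing estimate on $(t,t+\sigma_{l+1})$ and (4.3) give
$$|q(t)|_V\le e^{Cl}G(t_{l+2})\le\exp(5k_{l+1}^2).$$
In case (a), $l\le l_0e^{t/\eta}$. In case (b), $l=O(1+t)$. For $c_\tau$, more precisely, $k_{l+1}\le2n_i$ for some $i\le t/\tau+O(1)$. Theorem 4.1 follows. ∎

## 5. Proofs of Theorems 1.1 and 1.2

### 5.1. Satisfiability of Assumption 2.2

**Lemma 5.1.** *For $M\ge2$, almost every $\mathbf x$ satisfies Assumption 2.2, with*
$$\lim_{r\to0}rL^\pm(r)=\frac{\pi^2}{12M}\sum_j\frac1{\theta_j(1-\theta_j)}.$$

*Proof.* We may take the $\theta_j$ independent and uniform on $(0,1)$. The Diophantine bound and (a) follow from the Borel–Cantelli lemma. By [10], $\#\{n\le K\mid n\|n\theta\|\le r\}\sim2r\log K$ for almost every $\theta$. This gives (b) with some $L^-(r)>0$. It remains to prove (c) and to obtain the limits.

Let $b_i$ be the partial quotients of $\theta$, let $q_i$ be the denominators of its convergents, and put $\xi_i=q_{i-1}/q_i$. We use the following classical facts [6].

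1. For $i\ge1$, $1/(b_{i+1}+2)<q_i\|q_i\theta\|<1/b_{i+1}$ and $q_{i+2}\ge2q_i$.
2. A large $n$ with $n\|n\theta\|<\frac12$ has the form $n=sq_i$, with $n\|n\theta\|=s^2q_i\|q_i\theta\|$.
3. $\mathbb P(b_{i+1}\ge D\mid b_1,\dots,b_i)=(1+\xi_i)/(D+\xi_i)$ for integers $D\ge1$.
4. The natural extension of the Gauss map is ergodic. Its second coordinate along an orbit equals $\xi_i$ up to an exponentially small relative error. The functions $1+\xi$ and $-\log\xi$ have means $1/\log2$ and $\pi^2/(12\log2)$.

*Step 1: greedy sequences.* Fix positive integers $D_1,\dots,D_M$. Call a denominator $q_i$ of $\theta_j$ a *hit* if $b_{i+1}\ge D_j$. List the denominators of all the $\theta_j$ in increasing order, breaking ties by $j$, and reveal $b_{i+1}$ when $q_i$ is reached. By independence, Fact 3 remains valid conditionally on everything revealed before.

Suppose that items of the list are selected by a rule depending only on the past. By Lévy's conditional Borel–Cantelli lemma [12, §12.15], the number of selected hits is almost surely asymptotic to the sum of their conditional probabilities over all selected items, unless both stay bounded.

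For $Q\in\{1,20\}$, put $n_0=1$ and let $n_i$ be the first hit of $\theta_j$, $j\equiv i\pmod M$, that exceeds $Qn_{i-1}$. Select the denominators of $\theta_j$ in the ranges $(Qn_{i-1},n_i]$ with $i\equiv j$. After $N$ cycles, put
$$S_j=\sum_{i\le MN,\ i\equiv j}\log(n_i/n_{i-1}),\qquad S=\sum_jS_j=\log n_{MN}.$$
Exactly $N$ of the selected denominators of $\theta_j$ are hits. So for large $N$,
$$\sum_{\text{selected}}(1+\xi)=(D_j+O(1))N.$$

The selected indices form $N$ runs of consecutive integers among the first $O(S)$. By Fact 4, $1+\xi+\frac{12}{\pi^2}\log\xi$ has mean zero. By ergodicity it is, for every $\delta>0$, the sum of a coboundary of a bounded function and a function of $L^1$-norm at most $\delta$. Birkhoff's theorem then shows that its sum over the runs is $O(\delta S+C_\delta N)$.

The sum of $-\log\xi$ over one run differs from $\log(n_i/n_{i-1})$ by at most $\log Q$ plus the first term of the run. Truncating the integrable function $\log\xi$, we see that these errors also total $O(\delta S+C_\delta N)$. Therefore
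$$S_j=\tfrac{\pi^2}{12}D_jN+O(\delta S+C_\delta N),$$
with constants independent of the $D_j$. Sum over $j$ and take $\delta$ small. The upper and lower limits of $\frac1i\log n_i$ are then finite, and both have the form
$$(1+o(1))\frac{\pi^2}{12M}\sum_jD_j\qquad\text{as }\min_jD_j\to\infty.\tag{5.1}$$
Almost surely this holds for all choices of $(D_j)$ at once.

Put $\epsilon_j=r\theta_j(1-\theta_j)$. For $D_j=\lceil1/\epsilon_j\rceil$, the hits of $\theta_j$ lie in $\mathcal R_j(r)$ by Fact 1. Taking $Q=20$ proves (c) and the limit for $L^+$.

*Step 2: arbitrary chains.* Let $r$ be small. Put $D_j=\lfloor1/\epsilon_j\rfloor-2$ and $s_0=\lceil r^{-1/3}\rceil$. By Facts 1 and 2, every large $n\in\mathcal R_j(r)$ equals $sq_i$, where $q_i$ is a hit and $s^2\le\epsilon_j(b_{i+1}+2)$. Call $n$ *bad* if $s>s_0$, or if another hit of the merged list lies within a factor $s_0$ of $q_i$.

Apply Birkhoff's theorem to the function $\sqrt{b+2}$ restricted to $\epsilon_j(b+2)>s_0^2$. It shows that at most $Crs_0^{-1}\log K$ resonances below a large $K$ have $s>s_0$.

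There are $O(r\log K)$ hits below $K$. Each is followed within a factor $s_0$ by $O(\log s_0)$ items of the list. Selecting these items in Lévy's lemma, we find that only $O(r^2\log s_0\log K)$ hits have a close neighbor. Altogether, the number of bad resonances below $K$ is at most
$$C\big(rs_0^{-1}+r^2s_0\log s_0\big)\log K\le Cr^{4/3}\log K.$$

Given an $r$-chain in $[1,K]$, delete a bounded number of initial cycles, and all cycles that are incomplete or contain a bad term. Replace each remaining term by its hit. The resulting sequence is strictly increasing. Indeed, if consecutive terms $n<n'$ had hits $q\ge q'$, then $q'\le q<s_0q'$, and both terms would be bad.

The new sequence therefore dominates, term by term, the greedy sequence with $Q=1$. By (5.1), for large $K$ the original chain has at most
$$\Big(\frac{12M(1+o(1))}{\pi^2\sum_jD_j}+Cr^{4/3}\Big)\log K$$
terms, where $o(1)\to0$ as $r\to0$. This gives the limit for $L^-$. ∎

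### 5.2. Satisfiability of Assumption 2.1

**Lemma 5.2.** *For every $R>0$ and every open interval in $\Omega$, the pairs $\mathbf x$ in that interval with $\rho(\mathbf x)>R$ have positive measure.*

*Proof.* Use the coordinates $\alpha=\ell_0/\ell_1$ and $\beta=\ell_2/\ell_1$. For arbitrarily small $h$, there is a unit square in these coordinates on which $\ell_1\le h$ and both points lie in the given interval. If $\rho\le R$, some $(n/\ell_1)^2$ is within $2R+1$ of both $\Sigma_0$ and $\Sigma_2$. Then $\|n\alpha\|$ and $\|n\beta\|$ are at most $(2R+1)h/n$. In the square, these conditions define a set of measure at most $\sum_n4(2R+1)^2h^2n^{-2}$, which is less than $1$ for small $h$. ∎

### 5.3. Conclusion

Let $a$ and $q$ be as in Theorem 4.1, and take $y_0=q(0)/|q(0)|_H$. Since $q$ vanishes at the active actuators, $(y(t),q(t))_H$ is constant for every control. Hence
$$|y(t)|_H\ge|y(t)|_{V'}\ge|q(0)|_H/|q(t)|_V.\tag{5.2}$$

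*Proof of Theorem 1.1.* Take $\mathbf x$ as in Lemma 5.1. Then $\rho(\mathbf x)>0$ by Lemma 2.3. Put
$$\Gamma^-(R)=2L^-(R+R^2),\qquad\Gamma^+(R)=2L^+\big(R/(1+R)\big).$$
Theorem 3.5(b) gives the first inequality in (a). Theorem 4.1(b) and (5.2) give the last inequality in (a), and also (c). Lemma 5.1 gives (b). ∎

*Proof of Theorem 1.2.* Part (a) is Corollary 3.6, with a smaller $\gamma$. Part (b) follows from Theorem 4.1(a) and (5.2).

For (c), choose $\lambda$ and $\lambda_i\in\Sigma_i$ with $|\lambda-\lambda_i|\le R$, and put $a=\lambda-\lambda_i$ on $\Omega_i$. Scale the corresponding Dirichlet eigenfunctions of the $\Omega_i$ so that their derivatives match at the points $x^j$. This produces $\phi\in\mathrm D(A)$ with $|\phi|_H=1$, $(A+a)\phi=\lambda\phi$, and $\phi=0$ on $\mathbf x$. For $y_0=\phi$, every control gives $(y(t),\phi)_H=e^{-\lambda t}$. ∎

## 6. Final comments

Theorem 1.1(b) bears on the question of actuator location raised in [2]. For small $R$, the worst-case gain per switch increases as the points move towards the boundary, because resonances become rarer there. This concerns only the asymptotic rate. The control cost, and the time after which the rate is visible, are not claimed to be uniform in $\mathbf x$.

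Three questions remain open. We have not shown that the limit in Theorem 1.1(a) exists for fixed $R$. The doubly exponential bound concerns schedules fixed independently of the potential, and a schedule adapted to $a$ may do better, although it cannot beat Theorem 1.2(b). Finally, the estimates of Section 3 use the growing spectral gaps of an interval and the boundedness of the perturbation in $H$, so they cover neither higher dimensions nor general convection terms.
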